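# The Statistical Price of Singular Risk: Representation Risk Decompositions for Learned Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2020) split the target cross-entropy risk of a representation's source Bayes predictor exactly into source error, conditional label divergence, absolutely continuous risk and singular risk. Their identity concerns an oracle predictor and population quantities. We extend it to learned predictors, which adds one term, the *learning risk*. We then determine the minimax exponents for minimizing that term and for estimating the shift terms. The result covers every Hölder smoothness $\beta>0$, every representation dimension $d$, and every target dimension $m\in[0,d]$, integer or not. For $\beta\le2$, a singular target leaves the learning exponent $\beta/(\beta+d)$ unchanged. For $\beta>2$, any loss of dimension lowers it: it is $\beta/(3\beta/2+d-1)$ on a hypersurface and $\beta/(2\beta+d-2)$ in codimension two or more. The proof rests on a multiscale description of where a nonnegative smooth function can be small. We also obtain the minimax exponent for estimating the multi-source predictor adaptation gap.

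## 1 Introduction

Models for domain adaptation are often written as $f\circ\phi$, with a representation $\phi$ and a predictor $f$. Risk decompositions explain why such a model does worse on a target domain than on its source. Most are inequalities [2, 3]. The main theorem of Wu et al. [1] is an equality:

$$R^t(f^s\circ\phi)=R^s(f^s\circ\phi)+\mathrm{KL}+\delta+\zeta+\tau. \tag{1}$$

Here $f^s$ is the source Bayes predictor over $\phi$. The sum $\mathrm{KL}+\delta$ is the conditional label divergence, and $\zeta$ and $\tau$ are the absolutely continuous and singular parts of the covariate shift.

However, no learner has $f^s$, and (1) does not say whether its terms can be measured. Both problems are most serious for $\tau$, which evaluates $f^s$ on a set that source samples never hit. Without regularity such a term is not even well defined (compare [4]). It becomes well defined when $f^s$ is smooth and the target lies inside the source support. This leaves a quantitative question: *how much source data does a singular target cost?*

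### 1.1 Overview of results

We assume that $f^s$ is $\beta$-Hölder, that source representations have a density in $\mathbb R^d$, and that the target puts mass $O(r^m)$ on balls of radius $r$. Class probabilities may vanish. There are $n$ source examples and $N$ target examples. Rates in $n$ are determined up to factors $n^{o(1)}$.

**Single-Source Domain Adaptation (SSDA).**

- We extend (1) to an identity for arbitrary predictors, with one new nonnegative term. The minimax size of this term is $n^{-\alpha}$ for an explicit $\alpha=\alpha(\beta,d,m)$. One predictor attains it for all $m$, without target data.
- The shift terms of (1) can be estimated with error $n^{-\alpha}+n^{-\beta/(2\beta+d-m)}+N^{-1/2}$, and no faster.
- The table gives $\alpha$ in the main cases. For fractional codimension below two, $\alpha$ is the smaller of two competing exponents (Definition 3).

| Target dimension | $\beta\le2$ | $\beta>2$ | Limit as $\beta\to\infty$ |
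|---|---|---|---|
| $m=d$ | $\frac{\beta}{\beta+d}$ | $\frac{\beta}{\beta+d}$ | $1$ |
| $m=d-1$ | $\frac{\beta}{\beta+d}$ | $\frac{\beta}{3\beta/2+d-1}$ | $2/3$ |
| $m\le d-2$ | $\frac{\beta}{\beta+d}$ | $\frac{\beta}{2\beta+d-2}$ | $1/2$ |

The exponent $\beta/(\beta+d)$ is familiar from problems without shift. The main contribution is the complete solution for $\beta>2$ and $m<d$.

**Multi-Source Domain Adaptation (MSDA).**

- Every term in the multi-source bound of [1] can be estimated. The predictor adaptation gap has the same minimax exponent as the single-source shift terms.

## 2 Preliminaries

**Domains and risks.** We fix $\phi$ and omit it from the notation, so $x\in\mathbb R^d$ denotes a representation value. A domain $e$ has a representation law $\mu^e$ and a Bayes predictor $f^e_y(x)=\Pr[Y^e=y\mid x]$, with $y\in[K]$ and $K\ge2$. The risk of $f$ is
$$R^e(f)=-\int\sum_yf^e_y\log f_y\,d\mu^e.$$

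**The terms of (1).** Write $\mu^t=\mu^t_0+\mu^t_1$ with $\mu_0^t\ll\mu^s$ and $\mu_1^t\perp\mu^s$. With $H$ denoting Shannon entropy,
$$\mathrm{KL}=\int d_{\rm KL}(f^t\|f^s)\,d\mu^t,\qquad \delta=\int\big(H(f^t)-H(f^s)\big)\,d\mu^t,$$
$$\zeta=\int H(f^s)\,d(\mu_0^t-\mu^s),\qquad \tau=\int H(f^s)\,d\mu_1^t.$$

**The model.** Let $\Omega=[-2,2]^d$ and $\Omega_0=[-1,1]^d$. Balls $B(x,r)$ are taken in the sup norm. Let $\mathcal H$ consist of the functions $\mathbb R^d\to[0,1]$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $C_0$, and whose top derivatives are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$. The class $\mathcal P$ consists of the source–target pairs with the following properties.

- **(A1)** $f^s$ has a version with all coordinates in $\mathcal H$. We always use this version, which is unique on $\Omega$.
- **(A2)** $\mu^s$ is supported on $\Omega$, with density in $[1/C_0,C_0]$.
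- **(A3)** $\mu^t$ is supported on $\Omega_0$, and $\mu^t(B(x,r))\le C_0r^m$ for all $x$ and $r$.
- **(A4)** $f_y^t\le C_0f_y^s$ holds $\mu^t$-almost everywhere, for every $y$.

Condition (A4) keeps $R^t(f^s)$ finite. It is used only to estimate $R^t(f^s)$ and $\mathrm{KL}+\delta$.

**Notation.** Constants $c,C$ may depend on $d,\beta,m,K,C_0$. We write $A\lessapprox B$ if $A\le C_\epsilon n^\epsilon B$ for every $\epsilon>0$. Samples are independent, and $n$ is large. The codimension is $\kappa=d-m$.

## 3 Single-Source Domain Adaptation

### 3.1 An Exact Decomposition for Learned Predictors

We use the hybrid distribution of [1], which draws $x$ from $\mu^t$ and the label from $f^s(x)$. Let $R^{\rm mix}$ be its risk.

**Definition 1 (Learning Risk).** $\mathcal L(f)=\int d_{\rm KL}(f^s\|f)\,d\mu^t$. When $f^t=f^s$, this is the excess target risk of $f$.

**Definition 2 (Conditional Label Divergence of a Predictor).** $\Gamma(f)=R^t(f)-R^{\rm mix}(f)$. It vanishes when $f^t=f^s$, and $\Gamma(f^s)=\mathrm{KL}+\delta$.

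**Lemma 1 (Exact decomposition for any predictor).** *If $\mathcal L(f)<\infty$, then*
$$R^t(f)=\underbrace{R^s(f^s)}_{\text{source error}}+\underbrace{\Gamma(f)}_{\text{cond. label div.}}+\underbrace{\zeta}_{\text{abs. cont. risk}}+\underbrace{\tau}_{\text{singular risk}}+\underbrace{\mathcal L(f)}_{\text{learning risk}}. \tag{2}$$

Taking $f=f^s$ recovers (1). The extension is elementary. The difficulty is to find how small the last term can be made.

**Definition 3 (Singular Exponent).** If $\beta\le2$ or $\kappa=0$, let $\alpha=\beta/(\beta+d)$. Otherwise put $q=\beta/2-1$ and write $\min\{\kappa,2\}=j+\theta$, with $j\in\{0,1\}$ and $\theta\in(0,1]$. Let
$$\alpha=\min\left\{\frac{\beta}{\beta+d+jq+\frac{q\theta}{1+q-q\theta}},\ \ \frac{\beta(3-\theta)/2}{\beta+d+(j+1)q}\right\}. \tag{3}$$
In all cases let $\alpha^*=\min\{\alpha,\ \beta/(2\beta+\kappa)\}$.

The main technical step is an upper confidence band for $f^s$ that is accurate under every target.

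**Lemma 2 (A band that is accurate under every target).** *Assume (A1) and (A2). From $n$ source examples, and without knowing $m$, one can construct $G_1,\dots,G_K:\Omega\to[1/n,2]$ such that the following holds with probability at least $1-C/n$. For every $y$ we have $G_y\ge f^s_y$, and*
$$\int\frac{(G_y-f_y^s)^2}{G_y}\,d\nu\lessapprox n^{-\alpha}$$
*for every probability measure $\nu$ that satisfies (A3) or has density at most $C_0$ on $\Omega$.*

The two lemmas, with matching lower bounds, give the main theorem.

**Theorem 1 (Optimal Finite-Sample Decomposition of Single-Source Risk).** *Let $\beta>0$, $d\ge1$ and $0\le m\le d$. For the lower bounds, let $C_0$ be sufficiently large in terms of $\beta,d,m$.*

1. *The predictor $\hat f=G/\sum_yG_y$ satisfies (2), and $\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat f)\lessapprox n^{-\alpha}$.*

2. *Every learner has $\sup_{\mathcal P}\mathbb E\,\mathcal L\gtrapprox n^{-\alpha}$, even if it knows $\mu^t$.*

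3. *Let $T$ be any of $R^t(f^s)$, $\mathrm{KL}+\delta$ and $\zeta+\tau$. From $n$ source and $N$ target examples, for every $\epsilon>0$,*
$$c_\epsilon\big(n^{-\alpha^*-\epsilon}+N^{-1/2}\big)\le\inf_{\hat T}\sup_{\mathcal P}\big(\mathbb E(\hat T-T)^2\big)^{1/2}\le C_\epsilon\big(n^{-\alpha^*+\epsilon}+N^{-1/2}\big). \tag{4}$$
*If the estimator is also given a Lebesgue-null Borel set carrying $\mu_1^t$, then (4) holds for $\zeta$ and, when $m<d$, for $\tau$. The source error obeys the upper bound. Only $R^t(f^s)$ and $\mathrm{KL}+\delta$ need target labels.*

The theorem does not settle subpolynomial factors, and we make no claim of computational efficiency.

### 3.2 Comparison with existing decompositions and rates

**Estimable decompositions.** Cai, Namkoong and Yadlowsky [5] decompose and estimate the change in loss of a fixed model, using a distribution on the common support. Chen and Xia [4] handle support mismatch by optimal transport and obtain an estimable upper bound for Lipschitz losses. For cross entropy, this requires predictions bounded away from zero. Theorem 1 keeps the exact terms of (1), allows vanishing probabilities and singular targets, and has matching lower bounds.

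**Comparison with other rates.** Three results are closest.

- (T1) Han, Jiao, Weissman and Wu [6] estimate differential entropy over Lipschitz balls at the rate $(n\log n)^{-\beta/(\beta+d)}+n^{-1/2}$ for $\beta\le2$. There is no shift.
- (T2) Patschkowski and Rohde [7] show that, for $\beta\le2$, a density can be estimated faster at points where it is small. They anticipate different behavior for $\beta>2$.
- (T3) Chen and Gao [8] obtain the rate $n^{-\beta/(2\beta+\kappa)}$ for linear integrals of a regression function over a submanifold.

Together these suggest the estimation exponent $\min\{\beta/(\beta+d),\ \beta/(2\beta+\kappa)\}$. Theorem 1 confirms this for $\beta\le2$ and refutes it in general. For $\beta=4$, $d=10$ and $m=8$, the suggested value is $2/7$ and the true one is $1/4$.

**The role of cross entropy.** Under (A1) and (A2), local polynomial regression has squared error $O(n^{-2\beta/(2\beta+d)})$ at every point, and so under every target. The dependence of $\alpha$ on $m$ comes from the sensitivity of the logarithm to small probabilities.

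### 3.3 Analysis of examples

**Example 1 (Collapsed coordinates).** Let $\beta>2$ and $\kappa\in\{1,2\}$, and let the target be uniform on $\Omega_0\cap\{x_1=\dots=x_\kappa=0\}$. The target in Example 2 of [1] has this form.

The hard instances have $f_1^s\asymp x_1^2+\dots+x_\kappa^2$, plus bumps of radius $\rho$ and height $\rho^\beta$. On the target, a bump changes the class probability by a constant factor. In the source, it does so only within distance $\rho^{\beta/2}$ of the flat, and this distance is much smaller than $\rho$ exactly when $\beta>2$. Up to a logarithm, detecting a bump therefore requires $n\rho^{\beta}\rho^{d-\kappa}\rho^{\kappa\beta/2}\gtrsim1$. This explains the last two rows of the table.

**Example 2 (A fractional target).** For $d=1$, $m=1/2$ and $\beta>2$, formula (3) reads
$$\alpha=\min\Big\{\frac{\beta+2}{\beta+4},\ \frac56\Big\}.$$
The first value comes from many shallow valleys of $f^s$ that together hold a constant share of the target. The second comes from one steep valley that holds a vanishing share. Smoothness beyond $\beta=8$ does not improve the exponent.

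## 4 Multi-Source Domain Adaptation

For a finite set $\mathcal E$ of sources and a target $e_0$, the multi-source theorem of [1] can be written as
$$\max_eR^{e_0}(f^e)\le\max_eR^e(f^e)+\max_{e,e'}\big[R^{e'}(f^e)-R^e(f^e)\big]+d(e_0,\mathcal E), \tag{5}$$
where $e,e'$ range over $\mathcal E$. The last term is their predictor adaptation gap,
$$d(e_0,\mathcal E)=\min_{e'}\max_e\big[R^{e_0}(f^e)-R^{e'}(f^e)\big].$$

**Corollary 1 (Estimating the Multi-Source Decomposition).** *Fix the number of sources, and take $n$ examples from each source and $N$ labeled examples from $e_0$. Suppose that every pair $(e,e_0)$ lies in $\mathcal P$ and that (A4) holds between any two sources. Then the minimax error for $d(e_0,\mathcal E)$ satisfies (4). The other two terms on the right of (5) can be estimated with error $\lessapprox n^{-\beta/(\beta+d)}+n^{-1/2}$.*

## 5 Broader Impact

The results are mathematical, and we report no experiments. They show that confident predictions can need much more data to validate when deployment concentrates on a thin part of the representation space.

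## References

[1] X. Wu, Y. Guo, J. Chen, Y. Liang, S. Jha, P. Chalasani. Representation Bayesian risk decompositions and multi-source domain adaptation. arXiv:2004.10390, 2020.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[3] F. Johansson, D. Sontag, R. Ranganath. Support and invertibility in domain-invariant representations. *AISTATS*, 2019.

[4] H. Chen, L. C. Xia. General quantification of covariate and concept shifts. arXiv:2609.11918, 2026.

[5] T. Cai, H. Namkoong, S. Yadlowsky. Diagnosing model performance under distribution shift. arXiv:2303.02011, 2023.

[6] Y. Han, J. Jiao, T. Weissman, Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, 2020.

[7] T. Patschkowski, A. Rohde. Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, 2016.

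[8] X. Chen, W. Y. Gao. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, 2025.

[9] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

[11] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[12] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[13] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 1987.

[15] J. Pila, A. Wilkie. The rational points of a definable set. *Duke Math. J.*, 2006.

[16] C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.

[17] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

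[18] P. L. Davies, A. Kovac, M. Meise. Nonparametric regression, confidence regions and regularization. *Ann. Statist.*, 2009.

[19] B. Bilodeau, D. Foster, D. Roy. Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.*, 2023.

[20] S. Kpotufe, G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*, 2021.

[21] R. Pathak, C. Ma, M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.

[22] K. Ray, J. Schmidt-Hieber. A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.*, 2017.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

We have $R^t(f)=\Gamma(f)+R^{\rm mix}(f)$ and $R^{\rm mix}(f)=\mathcal L(f)+\int H(f^s)\,d\mu^t$. The last integral equals $R^s(f^s)+\zeta+\tau$. ∎

### A.2 Polynomial and semialgebraic tools

Write $|S|$ for Lebesgue measure and $\mathcal N(S,r)$ for the least number of cubes of side $r$ covering $S$. Unless stated otherwise, Taylor polynomials have degree $\lceil\beta\rceil-1$. Let $D$ be the dimension of the space of these polynomials. We use five standard facts.

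**(F1)** If $g\ge0$ has second derivatives bounded by $A$ on a ball centered at $x$, then on that ball
$$g(y)\le g(y)+g(2x-y)\le2g(x)+CA|y-x|^2.$$
Likewise, every $f\in\mathcal H$ satisfies $f(y)\le2f(x)+C|y-x|^{\min\{\beta,2\}}$.

**(F2)** If a polynomial has modulus at least $\sigma$ somewhere in a box, it has modulus at least $\sigma/2$ on a fixed fraction of the box. The fraction depends only on the degree and $d$. To see this, rescale to the unit cube and bound the gradient by the supremum.

Consequently, let $v\in\mathcal H-\mathcal H$, $|v(x)|\ge\sigma$ and $r\le c\sigma^{1/\beta}$. Taylor expansion at $x$ gives $|v|\ge\sigma/4$ on a fixed fraction of $B(x,r)$.

**(F3)** The Remez inequality [9]: for a measurable subset $S$ of the unit cube $Q$ and a polynomial $P$, we have $\sup_Q|P|\le(4d/|S|)^{\deg P}\sup_S|P|$.

**(F4)** A bounded subset of a $D$-dimensional space contains at most $D$ elements of which every member is a linear combination with coefficients in $[-2,2]$. Choose from the set a basis of its span with nearly maximal determinant, and use Cramer's rule.

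**(F5)** Fix an integer $k\ge2$. Call a set, or the graph of a function, *tame* if it is semialgebraic and the number and degrees of its defining polynomials are bounded in terms of $d,\beta,k$ only. The coefficients are unrestricted. Anything defined from tame sets by a fixed first-order formula with real parameters is tame. A tame set has boundedly many connected components. A semialgebraic function is $C^k$ near almost every point. See [10, Chapters 2, 3 and 7].

In Lemmas 3–5, constants may also depend on $k$. The first lemma is a coordinate form of Vitushkin's covering bound [11].

**Lemma 3 (Covering by projections).** *Let $Z\subset\mathbb R^d$ be bounded and tame. Let $Z_I$ be its projection onto the coordinates in $I$, with $|Z_\emptyset|=1$. Then*
$$\mathcal N(Z,r)\le C\sum_{I\subset[d]}|Z_I|\,r^{-|I|}.$$

*Proof.* Translate a grid of side $r$ uniformly at random. For each closed grid cube meeting $Z$, choose a face $F$ of least dimension that meets $Z$. Since $Z$ avoids the relative boundary of $F$, some connected component of $Z\cap\operatorname{aff}F$ lies in the relative interior of $F$. That component determines $F$, which belongs to at most $2^d$ cubes.

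So the number of cubes is at most $C$ times the number of grid flats meeting $Z$. The expected number of such flats with fixed coordinates $I$ is $|Z_I|r^{-|I|}$. ∎

**Lemma 4 (Derivative bounds off a small set).** *Let $d\ge2$, let $g:\mathbb R^{d-1}\to[-1,1]$ be tame, and let $0<\xi<1$. There is a tame set $W$ with $|W|\le C\xi$ such that, for each $y\in[0,1]^{d-1}\setminus W$, the function $g$ is $C^k$ on $B(y,\xi)$ with derivatives up to order $k$ bounded by $\xi^{-k}$.*

*Proof.* Let $W_0\subset[-1,2]^{d-1}$ consist of the points near which $g$ is not $C^k$, and the remaining points at which a derivative of some order $l\le k$ exceeds $\xi^{-l}$ in modulus. Points of the first kind form a null set.

At a point of the second kind, some derivative $g'$ of order $l<k$ and some direction $i$ satisfy $|g'|\le\xi^{-l}$ and $|\partial_ig'|>\xi^{-l-1}$. On a line in direction $i$, such points form boundedly many intervals, each of length at most $2\xi$. Hence $|W_0|\le C\xi$.

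Lemma 3 now gives $\mathcal N(W_0,\xi)\le C\xi^{2-d}$. Take $W$ to be the closed $\xi$-neighborhood of $W_0$. ∎

### A.3 Where a nonnegative smooth function is small

Let $\beta>2$, $q=\beta/2-1$ and $f\in\mathcal H$. Fix $L\ge1$.

Call $x$ *flat at scale $r$* if the second derivatives of $f$ are bounded by $Lr^{2q}$ on $B(x,r)$.

Say that $x$ *lies on a sheet at scale $r$* if, after permuting coordinates and writing $x=(x_1,x')$, there is a function $h:B(x',r/L)\to\mathbb R$ such that:

- $h(x')=x_1$;
- the derivatives of $h$ of order $l=1,\dots,k$ are bounded by $Lr^{1-l}$;
- the second derivatives of $y\mapsto f(h(y),y)$ are bounded by $Lr^{2q}$.

A flat point lies on a sheet, with $h$ constant. When $d=1$, every point lies on a sheet. For large $L$, every point is flat at scale $1$.

**Lemma 5 (Branching).** *For every integer $M\ge2$ there is $L=L(M,k,d,\beta,C_0)$ with the following property. Let $Q$ be a cube of side $r\le1$, and let $S=\{x\in Q:f(x)\le r^\beta\}$. Divide $Q$ into $M^d$ equal subcubes.*

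*(a) The points of $S$ that are not flat at scale $r$ meet at most $CM^{d-1}$ subcubes.*

*(b) The points of $S$ that lie on no sheet at scale $r$ meet at most $CM^{d-2}$ subcubes.*

*The constant $C$ does not depend on $M$.*

*Proof.* Rescale $Q$ to $[0,1]^d$ and divide $f$ by $r^\beta$. Then $f=P+P'$, where $P$ is a Taylor polynomial and the remainder $P'$ has $C^2$ norm at most $C_1$ on $[-1,2]^d$. Thus $S$ lies in the tame set
$$S'=\{x\in Q:|P(x)|\le C_1+1\}.$$

(a) If $|S'|\le1/M$, Lemma 3 gives $\mathcal N(S',1/M)\le CM^{d-1}$. Otherwise (F3) bounds the coefficients of $P$ in terms of $M$, and every point of $Q$ is flat once $L$ is large.

(b) We may assume $d\ge2$. The fiber $\{x_1:(x_1,y)\in S'\}$ is a union of boundedly many disjoint closed intervals $[a_i(y),b_i(y)]$, listed in order and possibly degenerate. Expand
$$P\big(a_i(y)+\lambda(b_i(y)-a_i(y)),\,y\big)=\sum_lg_{il}(y)\lambda^l.$$
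This polynomial in $\lambda$ has bounded degree and is bounded by $C_1+1$ on $[0,1]$. Hence $|g_{il}|\le C$, however large the coefficients of $P$ are. Where the $i$th interval does not exist, set $a_i=b_i=2$ and $g_{il}=0$.

All these functions are tame and bounded. Apply Lemma 4 to each, after scaling by a constant, with $\xi=M^{-2}$. Let $W^{(1)}$ be the union of the exceptional sets.

Suppose that $x\in S'$ and $x'\notin W^{(1)}$. Choose $i$ and $\lambda\in[0,1]$ so that $h=a_i+\lambda(b_i-a_i)$ satisfies $h(x')=x_1$. On $B(x',\xi)$, the function $a_i$ is continuous with values in $[0,1]\cup\{2\}$, so the $i$th interval exists throughout this ball. There, $h$ and $P(h(y),y)=\sum_lg_{il}(y)\lambda^l$ have $C^k$ norms at most $C\xi^{-k}$. The chain rule bounds $P'(h(y),y)$ in $C^2$ in terms of $\xi$. So $x$ lies on a sheet once $L$ is large.

Repeat this in each coordinate direction. The points of $S$ on no sheet then lie in a tame set $Z\subset Q$ whose projections onto all coordinate hyperplanes have measure at most $CM^{-2}$. In particular $|Z|\le CM^{-2}$. Lemma 3 gives $\mathcal N(Z,1/M)\le CM^{d-2}$. ∎

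### A.4 Proof of Lemma 2

Fix a label $y$. Write $f=f^s_y$, let $X_i$ be the source representations, and let $Z_i=\mathbf 1\{Y_i=y\}$.

**Step 1: the band.** A *test set* is the intersection of $\Omega$, a cube, and two sets $\{p\ge0\}$ with $\deg p<\beta$. Test sets form a class of finite VC dimension. Write $\#S$, $Z(S)$ and $g(S)$ for the sums of $1$, $Z_i$ and $g(X_i)$ over $X_i\in S$.

With probability at least $1-2/n$, all test sets satisfy
$$\big|\sqrt{Z(S)}-\sqrt{f(S)}\big|\le C_2\sqrt{\log n},\qquad n|S|\le C(\#S+\log n). \tag{6}$$
The first bound follows, conditionally on the $X_i$, from Bernstein's inequality and Sauer's lemma. The second follows from (A2) and the relative VC inequality $n\mu^s(S)\le2\#S+C\log n$ [12, Section 5]. We work on this event.

Let $\mathcal C$ be the set of $g\in\mathcal H$ such that $|\sqrt{Z(S)}-\sqrt{g(S)}|\le C_2\sqrt{\log n}$ for all test sets. Define
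$$G_y=\frac1n+\sup_{g\in\mathcal C}g,$$
with $\sup\emptyset=0$. By (6), $f\in\mathcal C$, so $G_y\ge f$.

Put $\mathcal V=\mathcal C-f$. We claim that for $v\in\mathcal V$, $0<\sigma\le\min\{u,1\}$, and a cube $Q$ of side $O(\sigma^{1/\beta})$,
$$\big|\{x\in Q\cap\Omega:\ |v(x)|\ge\sigma,\ f(x)\le u\}\big|\le\frac{Cu\log n}{n\sigma^2}. \tag{7}$$

Split $Q$ into boundedly many cubes on which $v$ and $f$ are within $\sigma/4$ of their Taylor polynomials. On each, and for each sign, the set $\{\pm v\ge\sigma,\ f\le u\}$ lies in a test set $S$ on which $\pm v\ge\sigma/2$ and $f\le2u$. Since $f$ and $f+v$ both belong to $\mathcal C$,
$$\sigma\,\#S/2\le|v(S)|\le C\sqrt{u\,\#S\log n}+C\log n.$$
Thus $\#S\le Cu\log n/\sigma^2$, and (6) gives (7).

**Step 2: level sets.** Let $w=\sup_{v\in\mathcal V}|v|$. The map $z\mapsto z^2/(f+z)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so
$$\frac{(G_y-f)^2}{G_y}\le\frac{w^2}{f+w}+\frac1n.$$
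At a point where $w>0$, choose a dyadic $\sigma$ with $\sigma<w\le2\sigma$, and the least dyadic $u\ge\max\{f,\sigma\}$. Then $w^2/(f+w)\le8\sigma^2/u$, and the point lies in
$$E=\{x\in\Omega:\ f(x)\le u,\ |v(x)|\ge\sigma\text{ for some }v\in\mathcal V\}.$$

Points with $\sigma^2/u<1/n$ contribute $O(1/n)$ in total. There remain $O(\log^2n)$ pairs $(\sigma,u)$. Fix one, and define $\rho<1$ and $a$ by
$$\rho^\beta=\sigma^2/u,\qquad n\rho^{\beta+d+a}=1.$$
Then $1/n\le\rho^\beta\le\sigma\le u\le1$, and the right side of (7) is $C\rho^{d+a}\log n$. It suffices to prove
$$\rho^\beta\nu(E)\lessapprox n^{-\alpha}. \tag{8}$$

**Step 3: two direct cases.** If $\nu$ has bounded density, summing (7) over $C\rho^{-d}$ cubes gives $\nu(E)\lessapprox\rho^a$. Therefore
$$\rho^\beta\nu(E)\lessapprox\min\{\rho^\beta,\ 1/(n\rho^d)\}\le n^{-\beta/(\beta+d)}\le n^{-\alpha}.$$
This covers $\kappa=0$.

From now on $\nu$ satisfies (A3), and we replace $E$ by $E\cap\Omega_0$, which we may assume is nonempty. If $\beta\le2$, take $x\in E$. By (F1) and (F2), there is a set of volume $c\rho^d$ near $x$ on which $f\le Cu$ and $|v|\ge\sigma/4$. By (7), $n\rho^{\beta+d}\lessapprox1$, which gives (8).

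So assume that $\beta>2$ and $\kappa>0$.

**Step 4: few cubes of side $\rho$ meet $E$.** We prove
$$\mathcal N(E,\rho)\lessapprox\rho^{a/q-d}\qquad\text{and}\qquad\rho^{2q}\lessapprox\rho^a. \tag{9}$$

Fix $\epsilon>0$ and an integer $k\ge2+2/\epsilon$. Then choose $M$ so large that the constant of Lemma 5 satisfies $C^{\log_Mn}\le n^\epsilon$. Other constants in this step may depend on $\epsilon$.

Let $r_0$ be the smallest power of $1/M$ with $r_0^\beta\ge u$. Then $\rho\le r_0\le1$ and $r_0^\beta\le Cu$. For $x\in E$, consider the powers of $1/M$ in $[r_0,1]$. Let $\ell_1$ be the smallest at which $x$ is flat, and $\ell_2$ the smallest at which $x$ lies on a sheet. Thus $r_0\le\ell_2\le\ell_1$.

*The product $\ell_1\ell_2$ is large.* Put $\rho'=\rho n^{-\epsilon}$ and $t=\rho'(\ell_2/\ell_1)^q$. Note that $t\ge\rho'\rho^q\ge\rho'/n$. Let $h$ define the sheet through $x$ at scale $\ell_2$, and let $\bar h$ be its Taylor polynomial of degree $k-1$ at $x'$. On $B(x',\rho')$,
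$$|h-\bar h|\le C\ell_2^{1-k}\rho'^k\le C\rho'n^{-\epsilon(k-1)}\le t.$$
Consider the slab
$$T=\{(\bar h(y)+z,\,y):\ y\in B(x',\rho'),\ |z|\le t\}\subset B(x,C\rho').$$
Apply (F1) first along the sheet, and then in the first coordinate, using flatness at scale $\ell_1$. On $T$ this gives
$$f\le4u+C\ell_2^{2q}\rho'^2+C\ell_1^{2q}t^2\le Cu\,(\ell_2/r_0)^{2q}.$$
The last step uses $\rho'\le r_0$ and $r_0^{2q+2}=r_0^\beta\le Cu$.

Take $v\in\mathcal V$ with $|v(x)|\ge\sigma$, and let $p$ be its Taylor polynomial at $x$. On $T$ we have $|v-p|\le C\rho'^\beta\le\sigma/4$. The map $(z,y)\mapsto(\bar h(y)+z,y)$ preserves volume, and its composition with $p$ is a polynomial of bounded degree on a box. By (F2), $|v|\ge\sigma/4$ on a fixed fraction of $T$.

Now (7) yields
$$\rho'^d(\ell_2/\ell_1)^q\le C(\ell_2/r_0)^{2q}\rho^{d+a}\log n,$$
that is,
$$\Big(\frac{r_0^2}{\ell_1\ell_2}\Big)^q\le Cn^{\epsilon d}\rho^a\log n. \tag{10}$$
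The left side is at least $\rho^{2q}$. Since $\epsilon$ is arbitrary, this proves the second part of (9).

*Points with large $\ell_1\ell_2$ are rare.* Fix a pair $(\ell_1,\ell_2)$, and cover its points by repeatedly subdividing the unit cubes of $\Omega_0$. At each side length $r>r_0$, these points satisfy $f\le r^\beta$. By Lemma 5 and the minimality of $\ell_1,\ell_2$, we need keep only a fraction $C/M$ of the subcubes when $r<\ell_1$, and a fraction $C/M^2$ when $r<\ell_2$.

There are at most $\log_Mn$ subdivisions. So the surviving cubes of side $r_0$ have total volume at most
$$2^dM^2n^\epsilon\,\frac{r_0^2}{\ell_1\ell_2}.$$
Apply (10), sum over the $O(\log^2n)$ pairs, and cover each surviving cube by $C(r_0/\rho)^d$ cubes of side $\rho$. This proves the first part of (9).

**Step 5: inside one cube.** Let $Q\subset\Omega_0$ have side $c\rho$, with $c$ so small that the Taylor errors of $f$ and of all $v\in\mathcal V$ on $Q$ are at most $\sigma/(16D)$. Let $P$ be the Taylor polynomial of $f$. Apply (F4) to the Taylor polynomials of members of $\mathcal V$. This gives at most $D$ functions $v_i\in\mathcal V$, with polynomials $p_i$, such that
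$$E\cap Q\subset\bigcup_iS_i,\qquad S_i=\{x\in Q:\ |p_i(x)|\ge\sigma/(4D),\ P(x)\le2u\}.$$

For $x\in S_i$ we have $|v_i(x)|\ge\sigma/(8D)$ and $f(x)\le3u$. On $B(x,c\rho^{1+q})$, fact (F1) gives $f\le Cu$, because $\rho^{2+2q}\le u$. By (F2), $|v_i|\ge c\sigma$ on a fixed fraction of this ball. Applying (7) to a maximal disjoint family of such balls gives
$$\mathcal N(S_i,\rho^{1+q})\lessapprox\rho^{a-qd}. \tag{11}$$
Multiplying the bounds from (9), (11) and (A3), we obtain
$$\nu(E)\lessapprox\rho^{a/q-d}\,\rho^{a-qd}\,\rho^{(1+q)(d-\kappa)}=\rho^{(1+q)(a/q-\kappa)}. \tag{12}$$

Suppose next that $\kappa=j+\theta\le2$ and $a=jq+b$ with $0\le b\le q$. By (11), the projection of $S_i$ onto any $l$ coordinates has measure $\lessapprox\min\{\rho^l,\rho^{a-qd+(1+q)l}\}$. Since $S_i$ is tame, Lemma 3 gives
$$\mathcal N(S_i,\rho^{1+b})\lessapprox\max_{0\le l\le d}\min\{\rho^{-bl},\ \rho^{a-qd+(q-b)l}\}\le\rho^{-b(d-j-1)}.$$
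Here we use the first entry for $l\le d-j-1$ and the second for $l\ge d-j$. With (9) and (A3), this yields
$$\nu(E)\lessapprox\rho^{a/q-d}\,\rho^{-b(d-j-1)}\,\rho^{(1+b)(d-j-\theta)}=\rho^{\Pi(b)}, \tag{13}$$
where $\Pi(b)=b(1+1/q)-(1+b)\theta$.

**Step 6: the worst level.** If $\kappa>2$, the second part of (9) says that $n\rho^{\beta+d+2q}\lessapprox1$. Hence $\rho^\beta\lessapprox n^{-\alpha}$, and (8) follows.

Let $\kappa\le2$, and put
$$b_*=\frac{q\theta}{1+q-q\theta}\in(0,q],\qquad e(b)=\frac{\beta+\Pi(b)}{\beta+d+jq+b}.$$
Then $\Pi(b_*)=0$, and (3) says that $\alpha=\min\{e(b_*),e(q)\}$. Recall that $\rho=n^{-1/(\beta+d+a)}$. There are three ranges of $a$.

- If $a\le jq+b_*$, then $\rho^\beta\le n^{-e(b_*)}$.
- If $a=jq+b$ with $b_*\le b\le q$, then (13) gives $\rho^\beta\nu(E)\lessapprox n^{-e(b)}$. A ratio of affine functions is monotone, so $e(b)\ge\alpha$.
- If $a\ge(j+1)q$, then (12) gives the exponent $\frac{\beta+(1+q)(a/q-\kappa)}{\beta+d+a}$. As $a$ grows, this moves monotonically from $e(q)$ to $1+1/q$. Both values are at least $\alpha$.

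This proves (8). ∎

### A.5 Proof of the upper bounds in Theorem 1

For $0\le f\le g$ with $g>0$, the inequality $\log z\le z-1$ gives
$$0\le f\log\frac fg+g-f\le\frac{(g-f)^2}g,\qquad 0\le f\Big(\frac fg-1-\log\frac fg\Big)\le\frac{(g-f)^2}g. \tag{14}$$

**Part 1.** On the event of Lemma 2, we use $\log\sum_yG_y\le\sum_y(G_y-f^s_y)$ and (14) to get
$$d_{\rm KL}(f^s\|\hat f)\le\sum_y\frac{(G_y-f_y^s)^2}{G_y}.$$
Off that event, $\mathcal L(\hat f)\le\log(2Kn)$. This proves Part 1.

**Part 3.** Split the source sample into three equal parts. Build $G$ from the first. Let $\eta\asymp n^{-\alpha^*/\beta}$ and $g_y=G_y+\eta^\beta$. On the event of Lemma 2,
$$\int\frac{(g_y-f_y^s)^2}{g_y}\,d\nu\lessapprox\eta^\beta\qquad\text{for }\nu\in\{\mu^s,\mu^t\}. \tag{15}$$
The definition of $\alpha^*$ also gives
$$\frac1{n\eta^d}\le C\eta^\beta,\qquad\frac1{n\eta^\kappa}\le C\eta^{2\beta}.$$

Partition $\Omega$ into cubes of side $\eta$. On each cube, use the second part to fit a polynomial $V_y$ of degree $\lceil\beta\rceil-1$ to the indicators $\mathbf 1\{Y_i=y\}$ by least squares. The quantity $n\eta^d$ grows as a power of $n$. By (A2) and Bernstein's inequality, with probability $1-C/n$ all cube counts, and all eigenvalues of the rescaled Gram matrices, are of order $n\eta^d$.

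Condition on such representations and on the first part. Then $V_y(x)$ has bias $O(\eta^\beta)$ and variance $O(1/(n\eta^d))$, and fits on different cubes are independent. Define
$$\hat H(x)=\sum_y\big[g_y-V_y(1+\log g_y)\big](x),\qquad\hat\ell(x,y)=\Big[1-\log g_y-\frac{V_y}{g_y}\Big](x).$$
For a given Borel set $S$, estimate $\int_SH(f^s)\,d\mu^t$ by the target sample mean of $\mathbf 1_S\hat H$. Estimate $R^t(f^s)$ by the target sample mean of $\hat\ell$. There are three sources of error.

*Linearization.* With $f^s$ in place of $V$, the population means differ from their targets by $\lessapprox\eta^\beta$. This follows from (14), (15) and (A4).

*Source noise.* Replacing $f^s$ by $V$ adds terms $\int\psi_y\,(V_y-f_y^s)\,d\mu^t$. The weights satisfy $|\psi_y|\le C\log n$ for $\hat H$, and $|\psi_y|=f_y^t/g_y\le C_0$ for $\hat\ell$. The bias is $\lessapprox\eta^\beta$. By independence across cubes, the variance is
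$$\lessapprox\frac1{n\eta^d}\sum_Q\mu^t(Q)^2\le\frac C{n\eta^\kappa}\le C\eta^{2\beta}.$$

*Target noise.* We have $\mathbb EV_y^2\le C((f_y^s)^2+\eta^\beta)\le Cg_y$ and $f_y^t\le C_0g_y$. So $\hat H$ and $\hat\ell$ have bounded second moments under the target, and the sampling error is $O(N^{-1/2})$.

Estimate $R^s(f^s)$ in the same way, averaging $\hat H$ over the third part of the source sample. Clip all these estimates to $[0,C_0\log K]$, which contains the true values. The exceptional events then add only $O(1/n)$ to the mean squared error, and $\alpha^*\le1/2$.

Each quantity in Part 3 is one of these integrals or a difference of two. We take $S$ to be $\Omega$, the given null set, or its complement. ∎

### A.6 Proof of the lower bounds in Theorem 1

Only labels $1$ and $2$ will have positive probability, and we identify a predictor with its first coordinate. Let $\mu^s$ be uniform on $\Omega$, and let
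$$\mu^t=\tfrac\omega2\,\nu+\big(1-\tfrac\omega2\big)\mathrm{Unif}(\Omega_0),\qquad0<\omega\le1.$$
On $\Omega_0$ we then have $\mu^t-\mu^s\ge\omega\nu/2$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $(-1,1)^d$ and equals $1$ on $[-\frac12,\frac12]^d$. Write $\chi_z(x)=\chi((x-z)/\rho)$.

**The valley construction.** If $\beta>2$ and $\kappa>0$, take $j,\theta$ from Definition 3 and choose $b\in\{b_*,q\}$ with $e(b)=\alpha$. Set $b_i=q$ for $i\le j$, $b_{j+1}=b$, and $b_i=0$ for the other coordinates. In the remaining cases, set $j=0$, $\theta=\min\{\kappa,1\}$ and all $b_i=0$.

Fix a small $\epsilon>0$, and put
$$a=\sum_ib_i,\qquad\rho^{\beta+d+a}=n^{-1-\epsilon},\qquad t_i=\rho^{1+b_i},\qquad\ell_i=\rho^{1-b_i/q},$$
where $\ell_i=\rho$ if $b_i=0$. Then $t_i\le\rho\le\ell_i\le1$ and $\ell_i^{\beta-2}t_i^2=\rho^\beta$.

Let $\Lambda$ be the set of points of $\prod_i4\ell_i\mathbb Z$ in $[-\frac12,\frac12]^d$. With a small constant $c_0$ and $\vartheta=c_0\rho^\beta$, define for $u\in[0,1]^\Lambda$
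$$f_u=c_0\sum_{i:\,b_i>0}\ell_i^\beta\sin^2\Big(\frac{\pi x_i}{4\ell_i}\Big)+\vartheta\sum_{z\in\Lambda}(1+u_z)\chi_z.$$
The bumps have disjoint supports in $\Omega_0$, and $f_u\in\mathcal H$ with $f_u\le1/2$. Take $f^s=f_u$ and $f^t=f_0$. Then (A4) holds, and target data carry no information about $u$.

On the support of $\chi_z$, the first sum is of order $\vartheta\sum_{b_i>0}(x_i-z_i)^2/t_i^2$. Hence $f_u\asymp\vartheta$ on the box $B_z=z+\prod_i[-t_i/2,t_i/2]$. At most two of the $b_i$ are positive, so for each $z$
$$J:=n\int\frac{\vartheta^2\chi_z^2}{f_0(1-f_0)}\,d\mu^s\le Cn\vartheta\int_{B(0,\rho)}\frac{dx}{1+\sum_{b_i>0}x_i^2/t_i^2}\le Cn\vartheta\Big(\prod_it_i\Big)\log n\le Cn^{-\epsilon}\log n. \tag{16}$$

Let $\nu$ give equal mass to the boxes $B_z$. In the *continuous version*, it is uniform on each box. For $\kappa>0$ there is also a *singular version*. In it, coordinates $i\le j$ are zero, and coordinate $j+1$ follows a rescaled singular measure on $[-\frac12,\frac12]$ that gives mass at most $Cr^{1-\theta}$ to intervals of length $r$. This is a Cantor measure, or the point mass at $0$ when $\theta=1$.

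In both versions $\nu$ is a product measure. An interval of length $r\le1$ has marginal mass at most:

- $1$ in coordinates $i\le j$;
- $C\big(\ell_{j+1}(r/t_{j+1})^{1-\theta}+r\big)$ in coordinate $j+1$;
- $Cr$ in the other coordinates.

Since $j+\theta\le\kappa$, condition (A3) holds with $\omega=\min\{1,\ t_{j+1}^{1-\theta}/\ell_{j+1}\}$. This equals $\rho^{\Pi(b)}$ when $\beta>2$ and $\kappa>0$, and equals $1$ otherwise. In every case,
$$\omega\vartheta\asymp n^{-(1+\epsilon)\alpha}.$$

**Part 2.** Restrict to $u\in\{0,1\}^\Lambda$. The KL divergence dominates the squared Hellinger distance, so any predictor $f$ satisfies
$$\mathcal L(f)\ge\frac\omega2\sum_z\int_{B_z}\big(\sqrt{f_u}-\sqrt f\big)^2d\nu.$$
Flipping $u_z$ changes $\sqrt{f_u}$ by at least $c\sqrt\vartheta$ on $B_z$. By (16), the two sample laws have KL divergence at most $J\to0$. Assouad's lemma [13, Chapter 2] gives a minimax risk of at least $c\omega\vartheta$. Since $\epsilon$ is arbitrary, Part 2 follows.

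**Separating the terms.** For Part 3, write $\mathrm{CE}(x)=-\sum_yf^t_y(x)\log f^s_y(x)$. Suppose that passing from one prior on $f^s$ to another has the following effects:

- $\mathbb EH(f^s(x))$ does not decrease, and $\mathbb E\,\mathrm{CE}(x)$ does not increase, at any $x$;
- neither changes outside $\Omega_0$;
- both change by at least $\Delta$ on the support of $\nu$.

Then the mean of $R^t(f^s)$ falls by at least $\omega\Delta/2$. The means of $\int H(f^s)\,d\mu^t$ and $\int H(f^s)\,d(\mu^t-\mu^s)$ rise by at least that amount, and the mean of $R^s(f^s)$ does not fall. So the means of
$$R^t(f^s),\qquad\mathrm{KL}+\delta,\qquad\zeta+\tau,\qquad R^t(f^s)-R^s(f^s) \tag{17}$$
are each separated by at least $\omega\Delta/2$. The same holds for $\zeta$ in the continuous version, and for $\tau$ in the singular version.

**The term $n^{-\alpha}$.** We may assume $(1+\epsilon)\alpha<1/2$, because for $\alpha\ge1/2$ the next term dominates. Then $|\Lambda|$ grows as a power of $n$. Indeed, it could be bounded only if every $b_i=q$, which forces $d\le2$ and $\alpha\ge\beta/(\beta+d+dq)\ge1/2$.

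Fix a large even integer $r$. Under the first prior, the $u_z$ are independent copies of $I/r$, where $I\sim\mathrm{Bin}(r,1/2)$ is conditioned to be even. Under the second, $I$ is conditioned to be odd. For a smooth function $\varphi$, the mean value formula for finite differences gives
$$\mathbb E_{\rm even}\varphi-\mathbb E_{\rm odd}\varphi=2^{1-r}r^{-r}\varphi^{(r)}(\xi)\quad\text{for some }\xi\in[0,1].$$
In particular, the moments of order below $r$ agree.

Where $\chi_z>0$, the $r$th derivatives of $H$ and $\mathrm{CE}$ in $u_z$ are
$$-(r-2)!\,(\vartheta\chi_z)^r\big[f_u^{1-r}+(1-f_u)^{1-r}\big]\quad\text{and}\quad(r-1)!\,(\vartheta\chi_z)^r\Big[\frac{f_0}{f_u^r}+\frac{1-f_0}{(1-f_u)^r}\Big].$$
Since $f_u\asymp f_0\asymp\vartheta$ on the boxes, the separation conditions hold with $\Delta=c_r\vartheta$.

Each functional is a constant plus a sum of functions of the individual $u_z$. Each summand oscillates by at most $C\vartheta(\omega/|\Lambda|+\rho^d)\log n$. Under either prior, the standard deviation is therefore at most
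$$C\big(\omega\vartheta|\Lambda|^{-1/2}+\rho^{\beta+d/2}\big)\log n=o(\omega\vartheta).$$
Here we used $\rho^{\beta+d/2}\le n^{-1/2}$, which holds because $a\le\beta$.

It remains to compare the sample laws. Given the $X_i$, labels in different bumps are independent under either prior. In bump $z$, the likelihood ratio against $u_z=0$ is $\prod_i(1+u_z\xi_i)$, where
$$\xi_i=\vartheta\chi_z(X_i)\,\frac{\mathbf 1\{Y_i=1\}-f_0(X_i)}{f_0(X_i)(1-f_0(X_i))}.$$
Under $u_z=0$, the $\xi_i$ are conditionally independent and centered, with $n\mathbb E\xi_i^2=J$. Expand the product. The terms of degree below $r$ cancel between the two priors, and the remaining terms are orthogonal.

The squared $L^2$ distance between the two mixed likelihood ratios thus has expectation at most $\sum_{l\ge r}J^l/l!$. Summing over bumps bounds the total variation distance by $C|\Lambda|J^{r/2}$. By (16), this tends to zero for $r$ large in terms of $\epsilon$.

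An estimator with error $o(\omega\vartheta)$ would distinguish the two priors, by Chebyshev's inequality. So the minimax error is at least $c_\epsilon n^{-(1+\epsilon)\alpha}$.

**The term $n^{-\beta/(2\beta+\kappa)}$.** Now take $\rho=n^{-1/(2\beta+\kappa)}$ and $\omega=1$. Let $\Lambda$ be the set of points of $4\rho^{m/d}\mathbb Z^d$ in $[-\frac12,\frac12]^d$, so that $|\Lambda|\asymp\rho^{-m}$. Spread $\nu$ equally over the cubes $B(z,\rho/2)$, either uniformly or with one singular coordinate as above.

A ball of radius $r\le\rho$ has mass at most $C\rho^m(r/\rho)^{d-\theta}\le Cr^m$. A larger ball has mass at most $C(\rho^m+r^d)$. So (A3) holds.

Let $f^t=1/2$, and compare $f^s=1/4$ with $f^s=1/4+c_0\rho^\beta\sum_z\chi_z$. The sample laws have KL divergence at most $Cc_0^2n\rho^{2\beta+\kappa}=Cc_0^2$. On $[1/4,1/3]$, the entropy increases and $\mathrm{CE}$ decreases in $f^s$, with slopes bounded away from zero. The separation conditions hold with $\Delta\asymp\rho^\beta$, and Le Cam's two-point bound [13, Chapter 2] gives the claim.

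**The term $N^{-1/2}$.** Let $\nu_1,\nu_2$ be fixed measures on disjoint closed cubes in $\Omega_0$, both uniform or both with one singular coordinate. Fix a smooth $f^s$ with values in $[1/4,1/3]$ that equals $1/4$ on the first cube and $1/3$ on the second. Let $f^t=1/2$ and $\omega=1$, and compare
$$\nu=(\tfrac12-\xi)\nu_1+(\tfrac12+\xi)\nu_2\qquad\text{for }\xi=0\text{ and }\xi=cN^{-1/2}.$$
The source laws coincide, and the target samples have bounded KL divergence. The integral $\int H(f^s)\,d\mu^t$ rises by an amount of order $\xi$, and $R^t(f^s)$ falls by an amount of order $\xi$. So the quantities in (17), and $\zeta$ or $\tau$ according to the version, differ by order $N^{-1/2}$. Le Cam's bound applies again.

The largest of the three lower bounds is at least their average. This proves (4). ∎

## B Proofs for Section 4

**Proof of Corollary 1.** Section A.5 estimates each $R^{e_0}(f^e)$ at the rate in (4). Lemma 2 also covers measures with bounded density on all of $\Omega$. So the same argument with $m=d$ estimates each $R^{e'}(f^e)$, for $e,e'\in\mathcal E$, with error $\lessapprox n^{-\beta/(\beta+d)}+n^{-1/2}$. Finite minima and maxima are Lipschitz, which gives the upper bounds.

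For the lower bound, take all sources equal. The gap is then $R^t(f^s)-R^s(f^s)$, which appears in (17), and the data amount to $|\mathcal E|n$ examples from one source. ∎

## C More Related Work

Bilodeau, Foster and Roy [19] characterize minimax KL rates for conditional density estimation when the training and test marginals agree. Kpotufe and Martinet [20] and Pathak, Ma and Wainwright [21] study covariate shift under classification and squared loss. In their settings, rates worsen because the source has little mass near the target. Here the source density is bounded below, and the slowdown comes from the interaction between the target and the near-zeros of $f^s$. Ray and Schmidt-Hieber [22] treat nonnegative functions with $\beta>2$ by imposing a flatness condition near zeros. We impose none, and the valleys that such a condition excludes are what determine $\alpha$.

Several methods are borrowed. Iterating a polynomial approximation over scales, with a constant loss at each step, is Yomdin's idea [14]. Lemma 4 follows the derivative estimates used for Yomdin–Gromov parametrizations [15]. Studying a nonnegative function along the floor of a valley goes back to Fefferman and Phong [16]. Confidence sets defined by multiscale residual tests appear in [18], and moment-matching lower bounds in [6, 17]. To our knowledge, the covering estimate (9) and the exponent (3) are new.
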